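\documentclass[12pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern,microtype,amsmath,amssymb,amsthm}
\usepackage[margin=25mm]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\F}{\mathcal F}
\newcommand{\1}{\mathbf 1}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Lo}{\Lambda^\circ}

\title{Unknown Default Shares and the\\ Price Paths That Reveal Quality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A seller may be popular because its product is better or because more buyers start out with it. We ask which price paths let a market tell the difference. In the duopoly of Lukyanov and Azova, with hidden defaults and costly comparison, we make the default share unknown, with a positive Lipschitz density on a closed interval. The market is covered, price gaps are moderate, switching costs are exponential, and only a minority of buyers can afford to compare, at costs distributed uniformly from zero. If the share is known or defaults are observed, quality is revealed under every pricing rule. Otherwise, however short the interval, quality is almost surely not revealed when the price gap has finite total variation. When the interval is sufficiently short, this criterion is exact for deterministic price paths: infinite total variation reveals quality almost surely. For such intervals and arbitrary pricing strategies on a finite menu, quality is revealed exactly when the gap changes infinitely often.
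\end{abstract}

\section{Introduction}\label{sec:intro}

A buyer who sees one product outselling another has two explanations available. Earlier buyers may have compared the products and found it better. Or more of them may have had it as their default and bought it without looking further. To read quality from sales, she needs to know how many sales the product would have made anyway. When few consumers compare, a small doubt about that number can be as large as the whole effect of quality on demand.

\citet{LA} study a duopoly in which each buyer has a privately known default seller and can pay for access to the rival together with a signal of quality. They show that hiding defaults slows the movement of beliefs when cheap comparison is rare. In their model the share of buyers with each default is common knowledge. We let that share be uncertain and ask which price paths lead the market to learn quality. Prices matter because they change how many buyers compare, and thus the part of demand that depends on quality, while leaving the default share alone.

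We work with the covered version of their consumer problem and with moderate price gaps. Switching costs are exponential, and a minority of buyers have comparison costs distributed uniformly from zero. The default share has a positive Lipschitz density on a closed interval. All buyers are Bayesian, and each uses her own default as evidence. If the share is known, or if defaults are observed, this market learns quality under every pricing rule. With hidden defaults and an unknown share, the outcome depends on the \emph{total variation} of the price gap, that is, the sum of the absolute sizes of its changes.

Our first result is that finite total variation prevents learning with probability one. This holds for every pricing rule and for arbitrarily small uncertainty about the share. In particular, quality is almost surely not revealed at fixed prices. The conclusion does not follow from a static failure of identification. Comparison varies with beliefs, so sales observed at two different beliefs can separate quality from the default share. The obstacle is that beliefs themselves settle where the two explanations predict the same sales.

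Our second result is the converse for deterministic price paths, when uncertainty about the share is sufficiently small. Every such path of infinite total variation reveals quality with probability one. A schedule of promotions therefore succeeds exactly when the depths of the discounts have an infinite sum. Their dates and durations are irrelevant. This differs in both directions from the sum-of-squares condition familiar from regression. A gap proportional to $(-1)^n/n$ reveals quality, while a gap proportional to $n^{-1/4}$ does not.

Our third result allows arbitrary pricing strategies, again under small uncertainty. On a finite menu, quality is revealed exactly on the histories where the gap changes infinitely often. Whatever equilibrium firms play on such a menu, either the gap comes to rest or the market learns quality, and never both.

The closest concept in earlier work is the confounded learning of \citet{SS}. With known shares of types whose preferences conflict, beliefs can converge with positive probability to a point where actions are uninformative. \citet{GB} discusses confounding caused by uncertainty about the distribution of tastes, and \citet{DW} find confounding when agents observe outcomes instead of actions. In the other direction, learning is complete with sufficiently dispersed private values \citep{GPR} or with search costs arbitrarily close to zero \citep{MFP}. Our benchmarks are of this kind. Our first result shows that a little aggregate uncertainty can take the probability of learning from one to zero.

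Fragility to small changes in beliefs about the population is the subject of \citet{FII}, whose agents misperceive the type distribution. Ours have a correct common prior. \citet{ACY} and \citet{JMM} show that slight uncertainty about how exogenous signals are generated can prevent agreement or learning. Here the signals depend on current beliefs and prices, and that dependence produces the total-variation criterion. Market shares as evidence of quality in a duopoly go back to \citet{CV}.

On remedies, \citet{Wang} shows that generic public payoff shocks remove the confounding points of Smith and S{\o}rensen, because no belief remains stationary under the shocks. Recurrent price changes of a fixed size act similarly here. That reasoning is silent about perturbations that vanish over time, since a stationary belief then survives in the limit. We determine exactly which vanishing perturbations suffice.

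Two ideas in the proofs have precedents. A belief that cannot cross an uninformative point appears in the pricing problems of \citet{McL} and \citet{HKZ}. In our setting that point is random, moves with the data, and could itself drift toward certainty. The converse is related to an inequality of \citet{Lat} for linear combinations of products of independent mean-one variables. We prove the version we need, in which the factors are dependent and the process is stopped.

Section~\ref{sec:model} sets out the model and the benchmarks. Sections~\ref{sec:finite} and~\ref{sec:infinite} treat finite and infinite variation, and Section~\ref{sec:menus} treats finite menus. Section~\ref{sec:conclusion} closes the paper. The appendices contain complete proofs.

\section{Environment}\label{sec:model}

\subsection{Consumers and an uncertain default share}

The state $\theta\in\{A,B\}$ names the better of two products, and both states have positive prior probability. The better product is worth $v_H$ and the other $v_L$, with $\Delta=v_H-v_L>0$. Buyers $n=1,2,\ldots$ act once, in order. A buyer may purchase her default at once. Alternatively she may pay $C$ for access to the rival and a signal in $\{+,-\}$, where $\Pp(+\mid A)=\Pp(-\mid B)=q\in(1/2,1)$. If she then buys from the rival, she also pays a switching cost $K$.

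The switching cost is exponential with mean $\sigma$. With probability $\varepsilon\in(0,1/2)$ the buyer is a \emph{cheap type}, whose comparison cost is uniform on $[0,\bar c]$, where $\bar c>0$. Otherwise $C=2\Delta$, which will be prohibitive.

A buyer's default is $B$ with probability $\psi$. The share $\psi$ is drawn once, independently of $\theta$, and nobody observes it. Its density $f$ is Lipschitz and strictly positive on its support
\[
 [\psi_-,\psi_+]\subset[\delta,1-\delta],\qquad \omega=\psi_+-\psi_->0,
\]
where $\delta>0$ is fixed. The width $\omega$ measures uncertainty about the share. Given $(\theta,\psi)$, all defaults, comparison costs, switching costs, and signals are independent.

\subsection{Prices and beliefs}

Prices do not exceed $v_L$, so every consumer buys. Only the gap $g_n=p_{A,n}-p_{B,n}$ faced by buyer $n$ affects her choice. We assume throughout that
\begin{equation}
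 |g_n|\le\bar g,\qquad \bar g+\bar c<\Delta .
 \label{eq:gaps}
\end{equation}
A \emph{pricing rule} chooses prices from the public history, possibly using randomization independent of the state, the share, and buyers' types and signals. This includes any strategy profile of uninformed firms with Poisson reset opportunities. The total variation of the gap is
\[
 \TV=\sum_{n\ge1}|g_{n+1}-g_n| .
\]

Let $Y_n=1$ if buyer $n$ purchases $B$, and $Y_n=0$ otherwise. Her public information $\F_n$ consists of earlier purchases and the pricing history up to her arrival. Unless stated otherwise, earlier defaults are hidden. The public belief is $\mu_n=\Pp(\theta=A\mid\F_n)$. A buyer's own default is evidence about $\psi$ and hence, given past sales, about $\theta$. We write $\nu_n^j$ for her probability of $A$ when her default is $j$, before any signal. She acts optimally at that belief. Ties that affect purchases have probability zero.

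The martingale $\mu_n$ has a limit $\mu_\infty$. We say that \emph{quality is revealed} if $\mu_\infty=\1\{\theta=A\}$. Up to a null set, the only alternative is $0<\mu_\infty<1$.

\subsection{Two benchmarks}

\begin{proposition}\label{prop:benchmark}
Suppose that $\psi$ is known, or that each buyer's default is made public with her purchase. Then quality is revealed almost surely under every pricing rule.
\end{proposition}

In both cases a buyer's default tells her nothing about quality. At any interior belief some buyers are nearly indifferent between the products and can compare almost for free. Their purchases follow their signals, so the belief keeps moving. Appendix~\ref{app:consumer} gives the proof. From now on defaults are hidden and $\psi$ is unknown.

\section{Prices of finite variation}\label{sec:finite}

\subsection{Two explanations of the same sales}

It is convenient to follow the beliefs of a buyer with default $B$. Her posterior is the public posterior under the equivalent measure $d\widetilde\Pp=(\psi/\E\psi)\,d\Pp$. Let $\Pp_\theta$ be $\widetilde\Pp$ conditional on the state $\theta$, and define
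\[
 \Lambda_n=\frac{1-\nu_n^B}{\nu_n^B},\qquad
 m_{\theta,n}=\Pp_\theta(Y_n=1\mid\F_n),\qquad
 x_{\theta,n}=\E_\theta[\psi\mid\F_n].
\]
Her odds $\Lambda_n$ against $A$ form a positive $\Pp_A$-martingale, with
\begin{equation}
 \Lambda_{n+1}-\Lambda_n
 =\Lambda_n(m_{B,n}-m_{A,n})\,
   \frac{Y_n-m_{A,n}}{m_{A,n}(1-m_{A,n})}.
 \label{eq:odds}
\end{equation}
Quality is revealed in state $A$ exactly when $\Lambda_\infty=0$.

Once the odds are below a threshold $\Lo$, nobody leaves $A$. Firm $B$ then sells with probability $\psi\,t_\theta(\Lambda_n,g_n)$, where $t_\theta$ is the fraction of its default customers that it retains in state $\theta$. Put
\[
 r(\Lambda,g)=\log\frac{t_B(\Lambda,g)}{t_A(\Lambda,g)},\qquad
 D_n=\log\frac{x_{A,n}}{x_{B,n}} .
\]
The \emph{response} $r$ measures how much more of its base firm $B$ retains if it is better. The \emph{offset} $D_n$ measures how much smaller that base must be, if $B$ is better, to fit past sales. The information in the next purchase is governed by their difference:
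\begin{equation}
 y_n:=\log\frac{m_{B,n}}{m_{A,n}}=r(\Lambda_n,g_n)-D_n
 \qquad\text{when }\Lambda_n\le\Lo .
 \label{eq:y}
\end{equation}
At the \emph{confounding odds}, where the response equals the offset, a purchase leaves $\Lambda_n$ unchanged although some buyers act on their signals.

\begin{proposition}\label{prop:finite}
For every $\omega>0$ and every pricing rule, $0<\mu_\infty<1$ almost surely on the event $\{\TV<\infty\}$. In particular, at fixed prices quality is revealed with probability zero.
\end{proposition}

\subsection{Why beliefs cannot escape}

The proposition must exclude a path on which the actual odds and the confounding odds go to zero together without meeting. The proof, in Appendices~\ref{app:share} and~\ref{app:finite}, has three steps.

First, on such a path the offset is comparable to the average of past responses. Revelation requires that the response not decline too quickly. There are consequently infinitely many dates at which the actual and confounding odds are within a fixed factor of each other.

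Second, from such a date the odds must eventually rise or fall by any given factor. Since they are a martingale, each direction has probability bounded away from zero. One direction takes them well past the current confounding odds.

Third, that passage is very unlikely. By \eqref{eq:odds} and \eqref{eq:y}, each step of the odds is a small fraction of their distance from the confounding odds. The confounding odds move toward the actual odds, apart from a small estimation error and the effect of price changes. The probability of passage is therefore at most proportional to the remaining variation in prices, plus a vanishing term. This contradicts the second step.

\section{Prices of infinite variation}\label{sec:infinite}

\subsection{An exact criterion}

\begin{proposition}\label{prop:infinite}
There is $\bar\omega>0$, depending only on $(\Delta,q,\sigma,\varepsilon,\bar c,\bar g,\delta)$, such that the following holds when $0<\omega\le\bar\omega$. For every deterministic path of gaps,
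\[
 \Pp(\text{quality is revealed})=
 \begin{cases}
 1,&\TV=\infty,\\
 0,&\TV<\infty.
 \end{cases}
\]
\end{proposition}

Suppose, for example, that the firms charge the same list price and one of them runs a fixed schedule of promotions, returning to the list price between them. If the $k$th discount is $\bar g/k$, quality is revealed, however rare the promotions are and even if each reaches a single buyer. If it is $\bar g/k^2$, quality is not revealed, however long each promotion lasts.

In a regression of demand on the gap with an unknown intercept, precision is instead governed by the sum of squared deviations of the gap from its sample mean. That sum is bounded for $g_n=\bar g(-1)^n/n$, which reveals quality. It diverges for $g_n=\bar g n^{-1/4}$, which does not. No monotone path of gaps reveals quality.

\subsection{Why small changes suffice}

The intuition is as follows. Near the confounding odds, a purchase moves the odds in proportion to $y_n$, and this moves the response in proportion to $y_n$ as well. At fixed prices $y_n$ is thus multiplied, to first order, by a random factor with mean one. A product of such factors typically decays exponentially, which is the stability mechanism of \citet{SS}. Its mean is nevertheless preserved by rare large excursions.

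A price change of size $b$ displaces $y_n$ by an amount of order $|b|$. Usually beliefs adjust and absorb the displacement, which explains why keeping the new price for longer does not help. With probability of order $|b|$, however, the displacement grows into a substantial revision of beliefs. This suggests adding the sizes of the changes rather than their squares.

The difficulty is that a later price change can reverse an earlier one before it has been amplified. Appendix~\ref{app:infinite} shows that a deterministic path cannot cancel enough of its own effects. It can undo the average displacement, but it cannot undo the dispersion that purchases create in the meantime.

\section{Strategic prices on a finite menu}\label{sec:menus}

\subsection{Price changes and revelation}

\begin{proposition}\label{prop:menu}
Let $0<\omega\le\bar\omega$ and take any pricing rule. Almost surely on the event that quality is not revealed, the gap converges and
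\[
 0<\min\{\mu_\infty,1-\mu_\infty\}\le\kappa\sqrt\omega,
\]
where $\kappa$ depends on the same parameters as $\bar\omega$. If prices belong to a finite menu, then almost surely quality is revealed if and only if $g_{n+1}\ne g_n$ infinitely often.
\end{proposition}

The proposition applies to every equilibrium of a Poisson reset game whose finite menu satisfies our price restrictions. Suppose each firm resets to one fixed price at all beliefs near zero and to one fixed price at all beliefs near one. Revelation would then bring prices to rest, so it has probability zero. Suppose instead that one firm mixes equally between two prices at every reset. The gap then changes infinitely often, so quality is revealed. \citet[Appendix~E]{LA} exhibit, for a different population, mixed reset prices that are not caused by learning. Here such mixing causes learning.

\subsection{The scope of the results}

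The results concern limiting beliefs and give no speed of learning. When $\omega$ is small, the doubt that remains is also small, as Proposition~\ref{prop:menu} shows. Proposition~\ref{prop:finite} needs no restriction on $\omega$. The other two use it to exclude limits at intermediate beliefs, where the response may be locally insensitive to beliefs or prices.

Sufficiency of infinite variation is proved for deterministic paths and for finite menus. We do not claim it for continuous prices that react to purchases. We also do not determine which paths firms choose in equilibrium. Finally, the covered-market assumption excludes the central numerical example of \citet{LA}, where prices are close to reservation values.

\section{Conclusion}\label{sec:conclusion}

In the market studied here, a known default share is enough for sales to reveal quality at any admissible prices. Arbitrarily small uncertainty about that share overturns this conclusion, because beliefs settle where a better product and a larger customer base imply the same sales. Publishing defaults restores learning. So does moving prices. For small uncertainty and a deterministic schedule, the movement required is exactly infinite total variation. Whether forward-looking firms find it profitable to supply that movement is a further question.

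\appendix
\numberwithin{equation}{section}

\section{Consumer choice and the benchmarks}\label{app:consumer}

We write $a\lesssim b$ when $a$ is at most a nonrandom constant times $b$. We write $a\asymp b$ when $a$ equals $b$ times a factor lying between two positive nonrandom constants. Exchanging the names of the firms replaces $(\psi,g)$ by $(1-\psi,-g)$ and preserves all assumptions, so every statement below has a mirror image.

\subsection{Purchase probabilities}

For a buyer with belief $\nu$, let $\pi_\pm$ be the signal probabilities and $v_\pm$ the expected value advantage of $A$ after each signal. Put $h=v_+-v_-$ and $\bar v=\pi_+v_++\pi_-v_-$. A default-$B$ buyer compares when
\begin{equation}
 \pi_+(v_+-g-K)^++\pi_-(v_--g-K)^+>C,
 \label{eq:compare}
\end{equation}
and then switches after signal $s$ if $K<v_s-g$. The left side is below $2\Delta$, so only cheap types compare. As in \citet[Appendix~A]{LA}, her purchase follows her signal exactly when
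\[
 K\ge v_--g\quad\text{and}\quad C<\pi_+(v_+-g-K).
\]
Let $R_B(\nu,g)$ be the probability of this event, and $R_A(\nu,g)$ its counterpart for default $A$. Both are continuous. For $0<\nu<1$ we have $v_-<v_+$. Moreover $R_B>0$ if $g<v_+$, and $R_A>0$ if $g>v_-$. Hence
\begin{equation}
 R_A(\nu,g)+R_B(\nu,g)>0\qquad(0<\nu<1).
 \label{eq:positive}
\end{equation}

Let $P_{\theta,n}(x)=\Pp(Y_n=1\mid\F_n,\theta,\psi=x)$. This function is affine in $x$, with slope in $[1-2\varepsilon,1]$. Its values lie in $[\eta,1-\eta]$, where $\eta=(1-\varepsilon)\delta$. Only buyers who follow their signals distinguish the states, so
\begin{equation}
 P_{B,n}(x)-P_{A,n}(x)\ge(2q-1)\,\delta\,
 \{R_A(\nu_n^A,g_n)+R_B(\nu_n^B,g_n)\}.
 \label{eq:separation}
\end{equation}

Bayes' rule gives $\nu_n^B=\E[\psi\1\{\theta=A\}\mid\F_n]/\E[\psi\mid\F_n]$, and the same formula with $1-\psi$ gives $\nu_n^A$. The odds of $\mu_n$, $\nu_n^A$, and $\nu_n^B$ are therefore within a factor $\delta^{-2}$ of one another, and
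\begin{equation}
 |\nu_n^A-\nu_n^B|\le2\omega/\delta .
 \label{eq:close}
\end{equation}
Each of the three beliefs is a martingale under a measure equivalent to $\Pp$, so each converges.

\subsection{The response near certainty}

\begin{lemma}\label{lem:tail}
There is $\Lo>0$, depending only on the parameters listed in Proposition~\ref{prop:infinite}, such that $P_{\theta,n}(x)=x\,t_\theta(\Lambda_n,g_n)$ whenever $\Lambda_n\le\Lo$. The response has the form $r(\Lambda,g)=\Lambda^2H(\Lambda,g)$, with $H$ smooth and positive on $[0,\Lo]\times\mathbb R$. For $0<\Lambda\le\Lo$ and $|g|\le\bar g$,
\[
 \partial_gr>0,\qquad 0<\Lambda\,\partial_\Lambda r\le\eta/4 .
\]
\end{lemma}

\begin{proof}
By \eqref{eq:gaps}, for small $\Lo$ both default groups have $v_->\bar g+\bar c$ and $\pi_+h<\bar c$. No default-$A$ buyer then switches. By \eqref{eq:compare}, a cheap default-$B$ buyer switches after signal $s$ when $K<k_s(C)-g$, where
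\[
 (k_+,k_-)=
 \begin{cases}
 (v_+-C/\pi_+,\ v_-),&C\le\pi_+h,\\
 (\bar v-C,\ \bar v-C),&C>\pi_+h.
 \end{cases}
\]
All the cutoffs $k_s-g$ are positive. With $\tau_s=\bar c^{-1}\int_0^{\bar c}e^{-k_s(c)/\sigma}dc$, it follows that
\[
 t_\theta=1-\varepsilon+\varepsilon e^{g/\sigma}\tau_\theta,\qquad
 \tau_A=q\tau_++(1-q)\tau_-,\qquad \tau_B=(1-q)\tau_++q\tau_- .
\]
We use this formula to define $t_\theta$ for all real $g$. The quantities $\pi_\pm$, $v_\pm$, and $\tau_\pm$ are smooth in $\Lambda$ on $[0,\Lo]$, and $h$ is $\Lambda$ times a smooth positive function. Therefore
\[
 \tau_B-\tau_A=(2q-1)\frac{\pi_+}{\bar c}\,e^{-v_-/\sigma}
 \int_0^h(1-e^{-z/\sigma})\,dz
\]
is $\Lambda^2$ times a smooth positive function. Since
\[
 r=\log\left(1+\frac{\varepsilon(\tau_B-\tau_A)}
 {(1-\varepsilon)e^{-g/\sigma}+\varepsilon\tau_A}\right),
\]
we obtain $r=\Lambda^2H$ and $\partial_gr>0$. Finally, $\Lambda\partial_\Lambda r=2\Lambda^2H+\Lambda^3\partial_\Lambda H$ satisfies the stated bounds after decreasing $\Lo$.
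\end{proof}

\subsection{Proof of Proposition~\ref{prop:benchmark}}

With observed defaults, the likelihood of a history is a function of $\psi$ times a function of $\theta$. In both benchmarks $\theta$ and $\psi$ thus remain independent, and $\nu_n^A=\nu_n^B=\mu_n$. The conditional variance of $\mu_{n+1}$ is at least $\mu_n^2(1-\mu_n)^2$ times the squared difference between the two states' probabilities of a $B$ purchase. These variances have a finite sum because $\mu_n$ is a bounded martingale. At an interior limit the difference must therefore vanish. This contradicts \eqref{eq:positive}, \eqref{eq:separation}, and compactness of $[-\bar g,\bar g]$. \qed

\medskip
In the main model, the same variance bound applied to $\nu_n^B$ under $\widetilde\Pp$ gives
\begin{equation}
 \sum_n(m_{B,n}-m_{A,n})^2<\infty\quad\text{almost surely on }\{0<\mu_\infty<1\}.
 \label{eq:merge}
\end{equation}
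On this event both states keep positive posterior probability. A subevent in $\F_\infty$ is consequently null under all of $\Pp$, $\Pp_A$, and $\Pp_B$ as soon as it is null under one of them.

\section{Beliefs about the default share}\label{app:share}

\subsection{The motion of the offset}

Let $V_{\theta,n}$ be the variance of $\psi$ under $\Pp_\theta(\cdot\mid\F_n)$. Call a date $n$ \emph{regular} if
\[
 \max_\theta\frac{V_{\theta,n}}{x_{\theta,n}^2}\le\frac{2}{\delta^2(1-2\varepsilon)^2n},
 \qquad
 \left|\frac{V_{A,n}}{x_{A,n}^2}-\frac{V_{B,n}}{x_{B,n}^2}\right|\le n^{-7/5}.
\]
This is an event in $\F_n$. If $\Lambda_n\le\Lo$, Bayes' rule gives
\[
 x_{\theta,n+1}=x_{\theta,n}\{1+w_\theta(Y_n-m_{\theta,n})\},\qquad
 w_\theta=\frac{V_{\theta,n}}{x_{\theta,n}^2(1-m_{\theta,n})}.
\]
At a regular date with $\Lambda_n\le\Lo$, taking logarithms yields
\begin{equation}
 \begin{gathered}
 D_{n+1}-D_n=w_B(m_{B,n}-m_{A,n})+(w_A-w_B)(Y_n-m_{A,n})+O(n^{-2}),\\
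 0\le w_B\lesssim 1/n,\qquad
 |w_A-w_B|\lesssim n^{-7/5}+|y_n|/n,\qquad
 m_{B,n}-m_{A,n}\asymp y_n,
 \end{gathered}
 \label{eq:offset}
\end{equation}
with nonrandom constants.

\subsection{Regular dates}

Define $r_n=r(\min\{\Lambda_n,\Lo\},g_n)$ and $\bar r_n=n^{-1}\sum_{j\le n}r_j$.

\begin{lemma}\label{lem:regular}
The following hold $\Pp_A$-almost surely.
\begin{enumerate}
\item[(a)] If $\Lambda_\infty<\Lo$, every sufficiently large $n$ with $\Lambda_n\ge1/n$ is regular.
\item[(b)] If $\Lambda_\infty=0$, then $\sum_nr_n^2=\infty$, and $D_n\asymp\bar r_n$ at every sufficiently large $n$ with $\Lambda_n\ge1/n$.
\end{enumerate}
\end{lemma}

\begin{proof}
In this proof the constants in $O(\cdot)$ may depend on the sample path. Condition on $\psi$, which is almost surely interior to its support. Let $L_\theta(x)$ be the log likelihood of $Y_1,\ldots,Y_{n-1}$ at $(\theta,x)$. Let $\hat x_\theta$ maximize it on $[\psi_-,\psi_+]$, and put $\hat P_{\theta,j}=P_{\theta,j}(\hat x_\theta)$. The bounds on $P_{\theta,j}$ give $-L_\theta''\asymp n$ and $|L_\theta'|+|L_\theta'''|\lesssim n$ throughout the support.

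\emph{Step 1: the two fitted models are close.} Let
\[
 S_\theta(x)=\sum_{j<n}\{P_{\theta,j}(x)-P_{A,j}(\psi)\}^2 .
\]
Since $\sqrt{pp'}+\sqrt{(1-p)(1-p')}\le\sqrt{1-(p-p')^2}\le e^{-(p-p')^2/2}$, the process
\[
 \exp\tfrac12\{L_\theta(x)-L_A(\psi)+S_\theta(x)\}
\]
is a supermartingale starting at one. The expression in braces thus exceeds $6\log n$ with probability at most $n^{-3}$. It is $O(n)$-Lipschitz in $x$. A union bound over a grid of mesh $1/n$ and the Borel--Cantelli lemma show that, for all large $n$,
\begin{equation}
 L_\theta(x)-L_A(\psi)+S_\theta(x)\le7\log n\qquad\text{for all }\theta,x.
 \label{eq:uniform}
\end{equation}
In particular $S_A(\hat x_A)\le7\log n$, and so $\hat x_A\to\psi$.

Let $\tilde f(x)=xf(x)/\E\psi$. Restricting the denominator to points within $1/n$ of $\psi$ gives
\[
 \frac{\Lambda_n}{\Lambda_1}
 =\frac{\int e^{L_B}\tilde f}{\int e^{L_A}\tilde f}
 \le O(n)\,e^{L_B(\hat x_B)-L_A(\psi)} .
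\]
From now on consider only large $n$ with $\Lambda_n\ge1/n$. Then $L_B(\hat x_B)-L_A(\psi)\ge-3\log n$, and \eqref{eq:uniform} gives $S_B(\hat x_B)\le10\log n$. By the Cauchy--Schwarz inequality,
\begin{equation}
 \sum_{j<n}|\hat P_{B,j}-\hat P_{A,j}|=O(\sqrt{n\log n}).
 \label{eq:fits}
\end{equation}

\emph{Step 2: both maximizers stay away from the boundary.} This is already known for $\hat x_A$. On $\{\Lambda_\infty<\Lo\}$, Lemma~\ref{lem:tail} applies at all but finitely many dates $j$. At those dates
\begin{equation}
 \log(\hat P_{B,j}/\hat P_{A,j})=r_j-\hat D,\qquad \hat D=\log(\hat x_A/\hat x_B).
 \label{eq:fitratio}
\end{equation}
If $\Lambda_\infty=0$, then $\bar r_n\to0$. Equations \eqref{eq:fits} and \eqref{eq:fitratio} give $\hat D\to0$, so $\hat x_B\to\psi$. Suppose instead that $\Lambda_\infty>0$. The argument leading to \eqref{eq:uniform}, applied in state $B$, shows that $\hat x_B$ converges to an interior point $\Pp_B$-almost surely. This event belongs to $\F_\infty$. By the remark after \eqref{eq:merge}, it also holds $\Pp_A$-almost surely on $\{\Lambda_\infty>0\}$.

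\emph{Step 3: posterior moments.} Put $I_\theta=-L_\theta''(\hat x_\theta)$ and $z=\sqrt n\,(x-\hat x_\theta)$. As $L_\theta'(\hat x_\theta)=0$,
\[
 L_\theta(x)-L_\theta(\hat x_\theta)=-I_\theta z^2/(2n)+O(|z|^3/\sqrt n).
\]
Both the left side and the quadratic term are at most $-cz^2$ for some $c>0$. Since $\tilde f$ is Lipschitz,
\[
 \tilde f(x)e^{L_\theta(x)-L_\theta(\hat x_\theta)}
 =\tilde f(\hat x_\theta)e^{-I_\theta z^2/(2n)}
 +O\bigl(n^{-1/2}(|z|+|z|^3)e^{-cz^2}\bigr).
\]
By Step~2, the range of $z$ extends a distance of order $\sqrt n$ on both sides of zero. Integrating against $1$, $z$, and $z^2$ gives
\begin{equation}
 x_{\theta,n}=\hat x_\theta+O(1/n),\qquad
 \frac{V_{\theta,n}}{x_{\theta,n}^2}=\frac1{\hat x_\theta^2I_\theta}+O(n^{-3/2}).
 \label{eq:moments}
\end{equation}
The first regularity condition follows from $\hat x_\theta^2I_\theta\ge\delta^2(1-2\varepsilon)^2(n-1)$. For the second, write $Q(p)=p/(1-p)$. Lemma~\ref{lem:tail} gives
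\[
 \hat x_\theta^2I_\theta=\sum_{j<n}\{Y_j+(1-Y_j)Q(\hat P_{\theta,j})^2\}+O(1).
\]
By \eqref{eq:fits}, these two sums differ by $O(\sqrt{n\log n})$. Their reciprocals differ by $O(n^{-3/2}\sqrt{\log n})$, which is $o(n^{-7/5})$. This proves (a).

\emph{Step 4: the size of the offset.} Let $\Lambda_\infty=0$. On the event $\sum r_j^2<\infty$, the increments of $L_B(\psi)-L_A(\psi)$ have conditional means and variances of size $O(r_j^2)$ at all late dates. This log likelihood ratio then has a finite limit, so $\widetilde\Pp(\theta=B\mid\F_\infty,\psi)>0$. But that probability vanishes almost surely where $\widetilde\Pp(\theta=B\mid\F_\infty)=0$. Hence $\sum r_j^2=\infty$, and in particular $n\bar r_n\to\infty$.

The first-order condition $\hat x_\theta L_\theta'(\hat x_\theta)=0$ reads
\[
 \sum_{j<n}\{Y_j-(1-Y_j)Q(\hat P_{\theta,j})\}=O(1).
\]
Subtract the two conditions, and use \eqref{eq:fitratio} and the mean value theorem in $\log p$. This gives
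\[
 \sum_{j<n}(1-Y_j)\gamma_j(r_j-\hat D)=O(1),\qquad \gamma_j\in[\eta,\eta^{-2}].
\]
A sum of bounded nonnegative adapted variables is asymptotic to the sum of their conditional means when the latter diverges (L\'evy's extension of the Borel--Cantelli lemma). Thus eventually $\sum_{j<n}(1-Y_j)\asymp n$ and $\sum_{j<n}(1-Y_j)r_j\asymp n\bar r_n$. Since $n\bar r_n\to\infty$, we get $\hat D\asymp\bar r_n$. By \eqref{eq:moments}, $D_n=\hat D+O(1/n)\asymp\bar r_n$.
\end{proof}

\section{Failure of revelation under finite variation}\label{app:finite}

\subsection{Dates at which response and offset are comparable}

\begin{lemma}\label{lem:dates}
$\Pp_A$-almost surely on $\{\Lambda_\infty=0\}$, there are infinitely many $N$ with $r_N\ge N^{-3/5}$ and $D_N\asymp r_N$.
\end{lemma}

\begin{proof}
After the positive martingale $\Lambda_n$ first falls below $e^{-i}$, it exceeds $e^{-0.9(i+1)}$ with probability at most $e^{0.9-0.1i}$. These probabilities are summable. On $\{\Lambda_\infty=0\}$ we therefore have $\Lambda_n\le(\min_{j\le n}\Lambda_j)^{0.9}$ for all large $n$. Since $r_j\asymp\min\{\Lambda_j,\Lo\}^2$ and $\bar r_n\ge\min_{j\le n}r_j$, this gives $r_n\lesssim\bar r_n^{\,0.9}$. If $n^{3/5}\bar r_n$ were bounded, then $r_n^2=O(n^{-1.08})$, contrary to Lemma~\ref{lem:regular}(b). So it is unbounded.

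Let $n$ be a date at which $n^{3/5}\bar r_n$ attains a new maximum. Then $(n-1)\bar r_{n-1}\le(1-1/n)^{2/5}n\bar r_n$, which implies $r_n\ge\frac25\bar r_n$. Let $N\ge n$ be the first date with $r_N\le\bar r_N$. It exists because otherwise $\bar r$ would increase forever, whereas it tends to zero.

If $N>n$, then $r_{N-1}>\bar r_{N-1}\ge\max\{\bar r_n,\bar r_N\}$. Also $r_N\gtrsim r_{N-1}$, because one purchase changes the odds by a factor in $[\eta,1/\eta]$. Whether $N=n$ or $N>n$, we thus have
\[
 \max\{\bar r_n,\bar r_N\}\lesssim r_N\le\bar r_N .
\]
The record values $n^{3/5}\bar r_n$ tend to infinity, so eventually $r_N\ge n^{-3/5}\ge N^{-3/5}$. In particular $\Lambda_N\ge1/N$, and Lemma~\ref{lem:regular}(b) gives $D_N\asymp\bar r_N\asymp r_N$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:finite}}

By symmetry it suffices to show that $\Pp_A(\Lambda_\infty=0,\ \TV<\infty)=0$. Suppose otherwise. All probabilities below are taken under $\Pp_A$.

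\emph{Step 1: a starting history.} Fix a small $\beta>0$. For some $N_0$, the following event $E$ has positive probability: $\Lambda_\infty=0$, the variation of the gap after $N_0$ is at most $\beta$, and every $n\ge N_0$ with $\Lambda_n\ge1/n$ is regular. By L\'evy's zero--one law, $\Pp_A(E\mid\F_n)\to1$ on $E$. Lemma~\ref{lem:dates} therefore supplies histories with $N$ arbitrarily large and $s:=r_N$ arbitrarily small at which
\[
 s\ge N^{-3/5},\qquad D_N\asymp s,\qquad \Pp_A(E\mid\F_N)\ge1-\beta .
\]
Condition on such a history. The constants below do not depend on $\beta$, $N$, or $s$. The notation $o(1)$ refers to $N\to\infty$ and $s\to0$.

For small $D>0$, let $\Phi(D,g)$ be the confounding odds, defined by $r(\Phi,g)=D$. The function $\sqrt r=\Lambda\sqrt H$ is smooth, with positive $\Lambda$-derivative at zero. Hence $\Phi$ is $\sqrt D$ times a smooth positive function of $(\sqrt D,g)$, and
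\begin{equation}
 \Phi\asymp D^{1/2},\quad \partial_D\Phi\asymp D^{-1/2},\quad
 |\partial_D^2\Phi|\lesssim D^{-3/2},\quad |\partial_g\Phi|\lesssim D^{1/2}.
 \label{eq:Phi}
\end{equation}
Normalize the actual and confounding odds by
\[
 \ell_n=\Lambda_n/\Lambda_N,\qquad
 \ell_n^*=\Phi(D_n,g_n)/\Lambda_N,\qquad u_n=\ell_n-\ell_n^* .
\]
There is a constant $M\ge4$ such that $\ell_N^*\in[2/M,M/2]$. Let $T$ be the first date $n\ge N$ at which one of the following occurs:
\begin{enumerate}
\item[(i)] $\ell_n\notin[1/M,M]$;
\item[(ii)] $\ell_n^*\notin[1/(2M),2M]$;
\item[(iii)] $n$ is not regular, or $\sum_{N\le j<n}|g_{j+1}-g_j|>\beta$.
\end{enumerate}

\emph{Step 2: the stopped dynamics.} For $N\le n<T$ we have $r_n\asymp s$ and $D_n\asymp s$. The mean value theorem and \eqref{eq:y} give $y_n\asymp su_n$. By \eqref{eq:odds} and \eqref{eq:offset},
\begin{equation}
 |\ell_{n+1}-\ell_n|\lesssim s|u_n|,\qquad
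 |D_{n+1}-D_n|/s\lesssim 1/n+n^{-7/5}/s\lesssim n^{-4/5}.
 \label{eq:steps}
\end{equation}
In particular $D_{n+1}\asymp s$, so $\ell_{n+1}^*$ is defined. Expanding $\Phi$ by means of \eqref{eq:offset} and \eqref{eq:Phi} gives
\begin{equation}
 \ell_{n+1}^*=\ell_n^*+a_nu_n+\zeta_{n+1}+e_{n+1}.
 \label{eq:target}
\end{equation}
Here $a_n$ is $\F_n$-measurable, $\zeta_{n+1}$ has conditional mean zero, and
\[
 0\le a_n\lesssim\frac1n,\qquad
 |\zeta_{n+1}|\lesssim\frac{|u_n|}n+\frac{n^{-7/5}}s\lesssim n^{-4/5},\qquad
 |e_{n+1}|\lesssim n^{-7/5}+|g_{n+1}-g_n| .
\]
The terms $a_nu_n$ and $\zeta_{n+1}$ come from the first two terms in \eqref{eq:offset}. The term $e_{n+1}$ collects the price change and errors of sizes $n^{-2}/s$ and $n^{-8/5}$.

The variation of the gap from $N$ to $T$ is at most $\beta$ on $E$, and it is always at most $\beta+2\bar g$. Let $W_n=\sum_{N\le j<n\wedge T}(\zeta_{j+1}+e_{j+1})$ and $W=\sup_n|W_n|$. Doob's inequality for the martingale part gives
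\begin{equation}
 \E_A\sum_{N\le n<T}|e_{n+1}|+\E_AW\lesssim\beta+o(1).
 \label{eq:errors}
\end{equation}

\emph{Step 3: both exits are likely.} By \eqref{eq:target}, for $n<T$,
\[
 \ell_{n+1}^*-W_{n+1}=(1-a_n)(\ell_n^*-W_n)+a_n(\ell_n-W_n).
\]
By induction, $\ell_n^*\in[1/M-2W,\ M+2W]$ for $n\le T$. So (ii) requires $W>1/(4M)$. By \eqref{eq:steps}, $\ell_n\in[1/(2M),2M]$ for $n\le T$. Since $\Lambda_N\asymp\sqrt s\ge N^{-3/10}$, this implies $\Lambda_n\ge1/n$ for $n\le T$. On $E$, therefore, $T$ is finite and (iii) does not occur.

For small $\beta$, large $N$, and small $s$, it follows from \eqref{eq:errors} that (i) occurs at a finite $T$ with probability at least $1-1/(4M)$. The bounded martingale $\ell_{n\wedge T}$ has a limit $\ell_T$ with mean one. Hence
\[
 M\,\Pp_A(\ell_T>M)\le1\le2M\,\Pp_A(\ell_T>M)+\frac1M+\frac14,
\]
and so
\[
 \Pp_A(\ell_T>M)\ge\frac1{4M},\qquad \Pp_A(\ell_T<1/M)\ge\frac12 .
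\]
Because $\ell_N^*\in[2/M,M/2]$, we conclude that
\begin{equation}
 \E_A(\ell_T-\ell_N^*)^+\ge\frac18,\qquad
 \E_A(\ell_N^*-\ell_T)^+\ge\frac1{2M}.
 \label{eq:exits}
\end{equation}

\emph{Step 4: one exit is unlikely.} Suppose first that $u_N\le0$. Put $d_n=n^{-7/5}/s^2$, so that $d_n$ decreases and $d_N\le N^{-1/5}$. Since $1/n\le s$, equations \eqref{eq:steps} and \eqref{eq:target} give, for $n<T$,
\[
 u_{n+1}=(1-a_n)u_n+\xi_{n+1}-e_{n+1},\qquad
 \E_A[\xi_{n+1}\mid\F_n]=0,\qquad |\xi_{n+1}|\lesssim s(|u_n|+d_n).
\]
Consider the smoothed positive part
\[
 \varphi_n(u)=\tfrac12\Bigl(u+\sqrt{u^2+d_n^2}\Bigr).
\]
It is convex and $1$-Lipschitz, and $u^+\le\varphi_{n+1}(u)\le\varphi_n(u)$. With $u'=(1-a_n)u_n$, convexity gives
\[
 \varphi_n(u')\le(1-a_n)\varphi_n(u_n)+a_n\varphi_n(0)
 \le\varphi_n(u_n)-a_nu_n^++a_nd_n .
\]
For small $s$ we have $|\xi_{n+1}|\le\frac12(u'^2+d_n^2)^{1/2}$. Between $u'$ and $u'+\xi_{n+1}$, therefore, $\varphi_n''\lesssim d_n^2(u'^2+d_n^2)^{-3/2}$. The second-order term in the expansion of $\varphi_n(u'+\xi_{n+1})$ is then at most a constant times $s^2d_n=n^{-7/5}$. The first-order term has conditional mean zero. Thus, for $n<T$,
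\[
 \E_A[\varphi_{n+1}(u_{n+1})\mid\F_n]-\varphi_n(u_n)+a_nu_n^+
 \lesssim\frac{d_n}n+n^{-7/5}+\E_A[|e_{n+1}|\mid\F_n].
\]
Sum these inequalities, using $\varphi_N(u_N)\le d_N$, $\sum_{n\ge N}d_n/n\lesssim d_N$, and \eqref{eq:errors}. For every $n$,
\[
 \E_A\Bigl[u_{n\wedge T}^++\sum_{N\le j<n\wedge T}a_ju_j^+\Bigr]\lesssim\beta+o(1).
\]
By \eqref{eq:target}, $\ell_n-\ell_N^*=u_n+\sum_{N\le j<n}a_ju_j+W_n$ for $n\le T$. It follows that
\[
 \E_A(\ell_T-\ell_N^*)^+\lesssim\beta+o(1).
\]
If $u_N>0$, the same argument applied to $-u_n$ gives $\E_A(\ell_N^*-\ell_T)^+\lesssim\beta+o(1)$. Either bound contradicts \eqref{eq:exits} once $\beta$ is small and the history is late enough. \qed

\section{Revelation under infinite variation}\label{app:infinite}

\subsection{A tracking lemma}

\citet{Lat} proved that if $\Pi_i$ is the product of the first $i$ terms of an i.i.d.\ sequence of nonnegative, nondegenerate, mean-one variables, then $\E|\sum_ib_i\Pi_i|\gtrsim\sum_i|b_i|$. The next lemma is a counterpart for dependent factors. Its first step, a contraction of square-root moments, also appears in his argument.

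We use the weak-type inequality of \citet[Theorem~3.1]{Bur}. If $X_0=0,X_1,\ldots,X_k$ is a martingale and $S^2=\sum_j(X_j-X_{j-1})^2$, then $\lambda\,\Pp(S>\lambda)\le3\E|X_k|$ for every $\lambda>0$.

\begin{lemma}\label{lem:tracking}
Let $(b_n)$ be a bounded deterministic sequence and $T$ a stopping time with $\Pp(T=\infty)\ge7/8$. Let $(u_n)$ be adapted and uniformly bounded, with $u_n=0$ for $n\ge T$. Suppose that for $n<T$,
\begin{equation}
 u_{n+1}=(1+\chi_{n+1})u_n-b_n+e_{n+1},
 \label{eq:tracking}
\end{equation}
where $\chi$ and $e$ are adapted, $\E[\chi_{n+1}\mid\F_n]=0$, and $\chi_0\le|\chi_{n+1}|\le1/2$ for a constant $\chi_0>0$. If $\E\sum_{n<T}|e_{n+1}|<\infty$, then $\sum_n|b_n|<\infty$.
\end{lemma}

\begin{proof}
Set $\chi_{n+1}=e_{n+1}=0$ for $n\ge T$, and let $\mathcal V_L=\sum_{n\le L}|b_n|$.

\emph{Step 1: $u_n$ is usually small.} For $|\chi|\le1/2$ we have $\sqrt{1+\chi}\le1+\chi/2-\chi^2/16$. With $\rho_n=\E|u_n|^{1/2}$ and $\vartheta=1-\chi_0^2/16$, this gives
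\[
 \rho_{n+1}\le\vartheta\rho_n+(|b_n|+\E|e_{n+1}|)^{1/2}.
\]
By convexity, $\rho_{n+1}^2\le\vartheta\rho_n^2+(|b_n|+\E|e_{n+1}|)/(1-\vartheta)$. There is therefore a constant $c_1$ such that
\begin{equation}
 \sum_{n\le L}\rho_n^2\le c_1(1+\mathcal V_L)\qquad\text{for all }L.
 \label{eq:typical}
\end{equation}
By Markov's inequality, the event $O_n=\{T>n,\ |u_n|\le64\rho_n^2\}$ has probability at least $3/4$.

\emph{Step 2: dispersion over a block.} Fix an integer $k$. In this step, sums run over $n\le j<n+k$. Define
\[
 G=\sum b_j,\qquad B_n=\Bigl(\sum b_j^2\Bigr)^{1/2},\qquad
 X=\sum\chi_{j+1}u_j,\qquad S=\Bigl(\sum\chi_{j+1}^2u_j^2\Bigr)^{1/2},
\]
and
\[
 Z_n=\sum\bigl(|e_{j+1}|+|b_j|\1\{n<T\le j\}\bigr),\qquad
 a=\E\bigl[|u_{n+k}|+Z_n\mid\F_n\bigr].
\]
Work on $\{T>n\}$. Equation \eqref{eq:tracking} holds throughout the block if $e_{j+1}$ is replaced by $e_{j+1}+b_j\1\{T\le j\}$. Summing it gives $|u_n-G+X|\le|u_{n+k}|+Z_n$. As $G$ is deterministic and $\E[X\mid\F_n]=0$,
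\begin{equation}
 |u_n-G|\le a,\qquad \E[|X|\mid\F_n]\le2a .
 \label{eq:mean}
\end{equation}
Solving the same equation for $b_j$ and taking Euclidean norms gives
\[
 B_n\le\frac{5S}{2\chi_0}+|u_{n+k}|+Z_n .
\]
Conditionally on $\F_n$, Burkholder's inequality and \eqref{eq:mean} show that $S>24a$ has probability at most $1/4$. Markov's inequality shows the same for $|u_{n+k}|+Z_n>4a$. With positive probability neither occurs. Since $B_n$ is deterministic, we obtain
\begin{equation}
 a\ge c_2B_n,\qquad c_2=\chi_0/64 .
 \label{eq:spread}
\end{equation}

\emph{Step 3: growth of $\E|u_n|$.} On $O_n$, inequalities \eqref{eq:mean} and \eqref{eq:spread} give
\[
 a-|u_n|\ge\max\{c_2B_n,|G|\}-128\rho_n^2 .
\]
Elsewhere $a-|u_n|\ge-|G|$. This follows from \eqref{eq:mean} if $T>n$, and from $a=u_n=0$ if $T\le n$. Since $\Pp(O_n)\ge3/4$, taking expectations yields
\[
 \E|u_{n+k}|-\E|u_n|+\E Z_n\ge\tfrac12c_2B_n-128\rho_n^2 .
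\]
Sum over $n\le L$. The left side is at most
\[
 k\sup_n\E|u_n|+k\sum_n\E|e_{n+1}|+k^2\sup_n|b_n|,
\]
which does not depend on $L$. By the Cauchy--Schwarz inequality, $\sum_{n\le L}B_n\ge\sqrt k\,(\mathcal V_L-\mathcal V_k)$. Together with \eqref{eq:typical}, this shows that
\[
 \bigl(\tfrac12c_2\sqrt k-128c_1\bigr)\mathcal V_L
\]
is bounded above uniformly in $L$. The constants $c_1$ and $c_2$ do not depend on $k$. Choosing $k$ large proves the lemma.
\end{proof}

\subsection{The location of an interior limit}

\begin{lemma}\label{lem:limits}
Take any pricing rule.
\begin{enumerate}
\item[(a)] Almost surely on $\{0<\Lambda_\infty<\Lo\}$, all late dates are regular, $\sum y_n^2<\infty$, and $(D_n,g_n)$ converges to a limit satisfying $D_\infty=r(\Lambda_\infty,g_\infty)$.
\item[(b)] There is $\bar\omega>0$, depending only on the parameters listed in Proposition~\ref{prop:infinite}, with the following property. If $\omega\le\bar\omega$, then almost surely on $\{0<\mu_\infty<1\}$ either $0<\Lambda_\infty<\Lo$ or the mirror image of this event occurs.
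\end{enumerate}
\end{lemma}

\begin{proof}
(a) Regularity follows from Lemma~\ref{lem:regular}(a), and square summability from \eqref{eq:merge}. By \eqref{eq:offset}, at late dates
\begin{equation}
 |D_{n+1}-D_n|\lesssim|y_n|/n+n^{-7/5}\lesssim y_n^2+n^{-7/5}.
 \label{eq:summable}
\end{equation}
So $D_n$ converges. Since $y_n\to0$, we have $r(\Lambda_\infty,g_n)\to D_\infty$. The response is continuous and strictly increasing in the gap, so $g_n$ converges.

(b) Suppose the limit is interior and neither event occurs. Then $\nu_\infty^B\le1/(1+\Lo)$ and $\nu_\infty^A\ge\Lo/(1+\Lo)$. For small $\omega$, inequality \eqref{eq:close} places both limits close together in a fixed compact subinterval of $(0,1)$. By \eqref{eq:positive} and uniform continuity, the right side of \eqref{eq:separation} eventually exceeds a constant $c_3>0$ that depends only on the listed parameters. Since $P_{\theta,n}$ is affine with slope in $[0,1]$,
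\[
 m_{B,n}-m_{A,n}=P_{B,n}(x_{B,n})-P_{A,n}(x_{A,n})\ge c_3-\omega .
\]
For $\omega<c_3$ this contradicts \eqref{eq:merge}.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:infinite}}

The case $\TV<\infty$ is Proposition~\ref{prop:finite}. For the other case, Lemma~\ref{lem:limits}(b) and symmetry reduce the problem to showing that $\Pp_A(0<\Lambda_\infty<\Lo)>0$ implies $\TV<\infty$.

Suppose this probability is positive. By Lemma~\ref{lem:limits}(a), the deterministic gaps have a limit $g_\infty$. Choose $\Lambda^\dagger\in(0,\Lo)$ in the support of the law of $\Lambda_\infty$, and put $D^\dagger=r(\Lambda^\dagger,g_\infty)$. Since $\partial_gr>0$, the equation
\[
 r(\Lambda,\Gamma(\Lambda,D))=D
\]
defines a smooth function $\Gamma$ on a small closed rectangle $U$ centered at $(\Lambda^\dagger,D^\dagger)$, with $\Gamma(\Lambda^\dagger,D^\dagger)=g_\infty$. This is the gap at which the current odds would be confounding.

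By Lemma~\ref{lem:limits}(a), with positive probability $(\Lambda_n,D_n)$ eventually stays in $U$, all late dates are regular, and $\sum y_n^2<\infty$. Given $N$, let $T$ be the first $n\ge N$ such that $(\Lambda_n,D_n)\notin U$, or $n$ is not regular, or $\sum_{j=N}^ny_j^2>1$. L\'evy's zero--one law supplies histories with arbitrarily large $N$ at which $\Pp_A(T=\infty\mid\F_N)\ge7/8$. Condition on one, and define for $n\ge N$
\[
 u_n=\begin{cases}\Gamma(\Lambda_n,D_n)-g_n,&n<T,\\0,&n\ge T,\end{cases}
 \qquad b_n=g_{n+1}-g_n .
\]

For $n<T$, equation \eqref{eq:y} gives $y_n=-u_n\,\partial_gr$, with the derivative evaluated at an intermediate gap. Also $\partial_\Lambda\Gamma=-\partial_\Lambda r/\partial_gr$ and $m_{B,n}-m_{A,n}=m_{A,n}(e^{y_n}-1)$. Substituting into \eqref{eq:odds},
\[
 \partial_\Lambda\Gamma(\Lambda_n,D_n)\,(\Lambda_{n+1}-\Lambda_n)=\chi_{n+1}u_n,\qquad
 \chi_{n+1}=\alpha_n\frac{Y_n-m_{A,n}}{1-m_{A,n}},
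\]
where $\alpha_n$ is $\F_n$-measurable and is defined by continuity when $u_n=0$. By taking $U$ small and $N$ large, we can keep $\alpha_n$ within a factor two of $\Lambda^\dagger\partial_\Lambda r(\Lambda^\dagger,g_\infty)$. This number lies in $(0,\eta/4]$ by Lemma~\ref{lem:tail}. The fraction multiplying $\alpha_n$ has conditional mean zero and absolute value in $[\eta,1/\eta]$. Thus $\chi$ satisfies the conditions of Lemma~\ref{lem:tracking}.

Define $e_{n+1}$ by \eqref{eq:tracking}. If $T>n+1$, Taylor's formula on $U$, together with \eqref{eq:odds} and \eqref{eq:summable}, gives $|e_{n+1}|\lesssim y_n^2+n^{-7/5}$. If $T=n+1$, then $|e_{n+1}|\lesssim1$. By the definition of $T$, the sum $\sum_{N\le n<T}|e_{n+1}|$ is bounded by a constant. Lemma~\ref{lem:tracking} now gives $\sum_n|g_{n+1}-g_n|<\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:menu}}

Suppose quality is not revealed. By Lemma~\ref{lem:limits}(b) and symmetry, we may assume $0<\Lambda_\infty<\Lo$. Lemma~\ref{lem:limits}(a) shows that the gap converges and that
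\[
 \Lambda_\infty^2H(\Lambda_\infty,g_\infty)=D_\infty\le\log(\psi_+/\psi_-)\le\omega/\delta .
\]
The function $H$ is bounded away from zero on $[0,\Lo]\times[-\bar g,\bar g]$, and $1-\mu_\infty\le\delta^{-2}\Lambda_\infty$. This proves the stated bound.

On a finite menu a convergent gap is eventually constant. Infinitely many changes therefore imply revelation. Conversely, finitely many changes imply $\TV<\infty$, and Proposition~\ref{prop:finite} excludes revelation. \qed

\end{document}
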